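# Tractable Rules for Probabilities, Actions, and Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which rule languages of the fuzzy modal logic $\mathsf{EA^{Pr}}$ admit polynomial-time reasoning. Our rules relate literals such as $\mathsf C_G[a]\widehat{\mathsf K}_A\Pr_B(\mathsf K_Ap)$, in which modalities for actions and for individual, distributed and common knowledge alternate freely. Rules themselves do not occur under modalities.

Assuming that actions are always executable, we characterise the values that finitely many literals can take together. These values form a convex polytope. If the events have bounded width (for instance, if all of them are modal literals), a linear description of the polytope is computable in polynomial time. Satisfiability and entailment of linear rules are then polynomial too.

Under the same assumption we obtain a dichotomy for every width bound of at least two. A finite set of additive rule shapes containing implication is tractable if all its shapes are essentially convex, and NP-complete otherwise. Executability is needed: over arbitrary frames, both fragments that Kozhemiachenko and Sedlár presented as polynomial are NP-hard.

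## 1 Introduction

Specifications of uncertain multi-agent systems often compare probabilities across states. They say that an action does not make a failure more likely, or that a group has a sharper estimate than one of its members. We study how much of this reasoning can be done in polynomial time.

**Fuzzy Probabilistic Logics.** Following Hájek, Godo and Esteva (1995), the probability of an event $\alpha$ can be treated as the truth degree of an atom $\Pr(\alpha)$. Boxes and diamonds in front of such atoms express lower and upper probabilities (Corsi et al. 2023; Majer and Sedlár 2025; Kozhemiachenko and Sedlár 2025). The logic $\mathsf{EA^{Pr}}$ of Kozhemiachenko and Sedlár (2026) allows knowledge and action modalities both inside and outside $\Pr$.

**Rule Languages.** Kozhemiachenko and Sedlár single out universal and existential probabilistic rules, $\mathsf{UPR}$ and $\mathsf{EPR}^+$, and state that both are decidable in polynomial time. These languages have Horn-like restrictions, no alternation of boxes and diamonds within a layer, and no general thresholds. Several of the authors' own examples lie outside them. The authors name further polynomial fragments as a priority, and propose adding group knowledge and program constructs.

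**Contributions.** Call a model *total* if every action is executable in every state. We prove the following.

1. A *coherence theorem* describes the joint values of literals in total models. It covers arbitrary events and arbitrary modal prefixes, including common and distributed knowledge (Theorem 1).
2. On total models and for events of bounded width, satisfiability and entailment of linear rules are polynomial (Theorems 2 and 3). This fragment contains $\mathsf{UPR}$, $\mathsf{EPR}^+$, and all the probabilistic example formulas in Section 3 of Kozhemiachenko and Sedlár (2026).
3. On total models, and for each width bound of at least two, we classify all finite sets of additive rule shapes that contain implication. Unless $\mathsf P=\mathsf{NP}$, the tractable ones are exactly those expressible by linear rules (Theorem 4). A second dichotomy covers $\triangle$-free additive shapes added to weighted comparisons when all events are modal literals (Theorem 5).
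4. Without totality, $\mathsf{UPR}$ and $\mathsf{EPR}^+$ are NP-hard (Theorem 6). Thus Theorems 4 and 5 of Kozhemiachenko and Sedlár (2026) fail as stated unless $\mathsf P=\mathsf{NP}$. On total models, choice, iteration and 'everybody knows' each make linear rules NP-hard (Proposition 1).

The main work is to eliminate the modalities in polynomial time. The numerical problems that remain are handled with known results on constraint satisfaction.

**Plan of the Paper.** Section 2 gives the definitions, and Section 3 illustrates the rule languages. Section 4 proves the coherence theorem. Section 5 contains the algorithms and dichotomies, and Section 6 examines their assumptions. Sections 7 and 8 discuss related and future work. The longer proofs are in the appendix.

## 2 Language and Semantics

We fix countably infinite sets of variables, agents and actions. A *group* is a finite non-empty set of agents.

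**Definition 1 (Frames and modalities).** A *frame* consists of a non-empty set $W$, an equivalence relation $\mathsf E_A$ for each agent $A$, and a relation $\mathsf R_a$ for each action $a$. It is *total* if $\mathsf R_a(w)\neq\varnothing$ for all $a$ and $w$. The *boxes* are:

- $[a]$, with relation $\mathsf R_a$;
- $\mathsf D_G$ for a group $G$, with relation $\bigcap_{A\in G}\mathsf E_A$;
- $\mathsf C_G$ for a group with $|G|\geq2$, whose relation is the transitive closure of $\bigcup_{A\in G}\mathsf E_A$.

We write $\mathsf K_A$ for $\mathsf D_{\{A\}}$. The dual *diamonds* are $\langle a\rangle$, $\widehat{\mathsf D}_G$, $\widehat{\mathsf C}_G$ and $\widehat{\mathsf K}_A$.

**Definition 2 (Formulas and models).** Events $\alpha$ and formulas $\phi$ are given by

$$\alpha::=p\mid{\sim}\alpha\mid\alpha\wedge\alpha\mid\Box\alpha,$$
$$\phi::=\Pr\nolimits_A(\alpha)\mid\overline c\mid\neg\phi\mid\triangle\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box\phi,$$

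where $\Box$ is a box and $c\in[0,1]$ is rational. An *event model* is a frame with a classical valuation, and $\|\alpha\|$ is the set of states satisfying $\alpha$. A *model* also has, for each state $w$ and agent $A$, a finitely additive probability measure $\mu_{w,A}$ on an algebra containing all sets $\|\alpha\|$.

The value of $\Pr_A(\alpha)$ at $w$ is $\mu_{w,A}(\|\alpha\|)$. Boxes take infima over successors, and diamonds take suprema. The connectives are interpreted by $\neg x=1-x$, $x\to y=\min(1,1-x+y)$ and $x\bullet y=xy$. The value of $x\to_\Pi y$ is $1$ if $x\leq y$ and $y/x$ otherwise. The value of $\triangle x$ is $1$ if $x=1$ and $0$ otherwise.

A *theory* is a finite set of formulas. It is *satisfiable* if all its members have value $1$ at some state of some model. It *entails* $\chi$ if $\chi$ has value $1$ at every such state.

Without the group modalities this is $\mathsf{EA^{Pr}}$, in which $\triangle$ and the constants are definable. We use $x\oplus y=\min(1,x+y)$ and $x\odot y=\max(0,x+y-1)$, and omit the agent in $\Pr$ when it is fixed.

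**Convention 1.** A *prefix* is a finite word $M$ of boxes and diamonds. It is *uniform* if it contains only boxes or only diamonds. Its dual $M^d$ exchanges boxes and diamonds. A prefix acts on sets $X\subseteq W$ classically, and on functions $f\colon W\to[0,1]$ by infima and suprema. On total frames, induction on $M$ gives

$$w\in MX\text{ and }f\geq c\text{ on }X\ \Longrightarrow\ (Mf)(w)\geq c,\tag{1}$$
$$(Mf)(w)>c\ \Longrightarrow\ w\in M\{u\mid f(u)>c\}.\tag{2}$$

**Definition 3 (Literals and rules).** A *literal* is a formula $\ell=M\Pr_A(\alpha)$. Its *complement* $M^d\Pr_A({\sim}\alpha)$ is a literal with value $1-\ell$. A *linear rule* is a statement

$$t_1=0\ \&\ \dots\ \&\ t_m=0\ \Rightarrow\ t\geq0\qquad(m\geq0),$$

or the same statement with $t>0$. Here $t,t_1,\dots,t_m$ are affine combinations of literals, with rational coefficients written in binary. A *comparison* is a linear rule $c_1\ell_1+c_2\ell_2\geq c$.

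Linear rules abbreviate formulas. To express an inequality, move its terms so that all coefficients are non-negative, and scale both sides into $[0,1]$. Each side is then an $\oplus$-sum of constants and formulas $\overline c\bullet\ell$. The formula $\triangle(\phi\to\chi)$ expresses $\phi\leq\chi$, and such two-valued formulas can be combined classically.

**Definition 4 (Shapes).** An *additive shape* is an expression $\rho(x_1,\dots,x_m)$ built from placeholders and rational constants with $\neg$, $\to$ and $\triangle$. Its *relation* is $\{v\in[0,1]^m\mid\rho(v)=1\}$. For a set $\Gamma$ of shapes, a *$\Gamma$-theory* consists of members of $\Gamma$ with literals substituted for the placeholders.

These relations are *semilinear*, that is, Boolean combinations of rational half-spaces. A relation is *essentially convex* if every segment between two of its points has only finitely many points outside it. It is *median-closed* if it contains the coordinatewise median of any three of its points. We apply both terms to shapes as well.

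Unrestricted events already encode propositional satisfiability, so we need a parameter for them.

**Definition 5 (Width).** A *modal literal* is an event $Np$ or $N{\sim}p$, where $N$ is a prefix. A finite set of events has *width at most $k$* if it splits into *blocks* with pairwise disjoint sets of variables, each of one of two kinds:

- a *modal block* consists of modal literals over one variable;
- a *Boolean block* consists of modality-free events that together use at most $k$ variables.

A set of literals is *$k$-bounded* if one of the following holds:

- **(i)** its events have width at most $k$;
- **(ii)** its prefixes are uniform, its events are modality-free, and the graph joining variables that occur in a common event has treewidth at most $k$.

We apply these terms to a theory through its literals.

Width $0$ means that all events are modal literals. The blocks can be found as the connected components of the relation of sharing a variable. We write the negation of $Np$ as $N^d{\sim}p$, and conversely, so adding complements preserves $k$-boundedness.

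We use three published results.

**Fact 1** (Jonsson and Bäckström 1998; Koubarakis 2001). Solvability of a finite set of linear rules over real variables is decidable in polynomial time.

**Fact 2** (Bodirsky, Jonsson and von Oertzen 2012, Theorem 5.4 and Lemmas 3.7 and 3.9). A semilinear relation is essentially convex iff it is defined by a finite set of linear rules. A failure of essential convexity is witnessed by a segment with rational endpoints. Every non-empty semilinear set contains a rational point.

**Fact 3** (Bodirsky and Mamino 2018). Fix finitely many median-closed semilinear relations. Solvability of systems consisting of these constraints and rational linear inequalities in at most two variables is decidable in polynomial time.

## 3 Expressivity

**Example 1.** The following are linear rules of width $0$.

- 'It is common knowledge that, after $a$, the upper estimate by $A$ of $B$'s probability that $A$ knows $p$ is at least $0.7$':
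$$\mathsf C_{\{A,B\}}[a]\widehat{\mathsf K}_A\Pr\nolimits_B(\mathsf K_Ap)\geq0.7.$$
- 'Pooling the information of $G$ at least halves $A$'s imprecision about $p$':
$$\widehat{\mathsf D}_G\Pr(p)-\mathsf D_G\Pr(p)\leq\tfrac12\big(\widehat{\mathsf K}_A\Pr(p)-\mathsf K_A\Pr(p)\big).$$
- 'If $A$ knows the probability of $p$ exactly, then the lower probability of $p$ after $a$ exceeds it':
$$\widehat{\mathsf K}_A\Pr(p)=\mathsf K_A\Pr(p)\ \Rightarrow\ [a]\Pr(p)>\Pr(p).$$

A Łukasiewicz rule $\ell_1\odot\dots\odot\ell_m\to\ell$ has value $1$ iff $\ell_1+\dots+\ell_m-(m-1)\leq\ell$. The same holds with $\overline0$ in place of $\ell$. Hence $\mathsf{UPR}$ and $\mathsf{EPR}^+$ consist of linear rules of width $0$. Each probabilistic example in Section 3 of Kozhemiachenko and Sedlár (2026), when required to have value $1$, is a conjunction of comparisons of width $0$.

Boolean blocks let us combine modal reasoning with additivity.

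**Example 2.** On total models, the rules

$$\langle a\rangle\mathsf K_A\Pr(p\wedge q)\geq0.6,\qquad[a]\widehat{\mathsf K}_A\Pr({\sim}p\wedge q)\geq0.3$$

entail $\langle a\rangle\widehat{\mathsf K}_A\Pr(q)\geq0.9$. Choose the outcome of $a$ using the first rule, and then an $A$-alternative using the second. Both bounds hold at the resulting state, up to an arbitrarily small error.

We will show that finding such common states accounts for all the modal reasoning about literals.

## 4 Coherence of Literals

Fix a finite family of literals $\ell_j=M_j\Pr_{A_j}(\alpha_j)$, for $j\in J$. We separate the contribution of the prefixes from that of the events.

### 4.1 Confluent Prefixes

**Definition 6.** A set $I\subseteq J$ is *confluent* if the following holds in every total frame: whenever $w\in M_iX_i$ for all $i\in I$, the sets $X_i$ have a common state.

For instance, $\langle a\rangle\mathsf K_A$ and $[a]\widehat{\mathsf K}_A$ form a confluent pair, while two copies of $\langle a\rangle$ do not. Confluence depends only on the prefixes, and subsets of confluent sets are confluent.

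One frame suffices to test confluence. Let $n=\sum_j|M_j|$. Obtain $M_j^+$ from $M_j$ by replacing each $\widehat{\mathsf C}_G$, where $G=\{B_1,\dots,B_g\}$, with $(\widehat{\mathsf K}_{B_1}\cdots\widehat{\mathsf K}_{B_g})^n$.

**Definition 7 (Tree frame).** The alphabet $\Sigma$ contains a *private symbol* for each occurrence of a diamond in the words $M_j^+$. Its *label* is $a$ for $\langle a\rangle$ and $G$ for $\widehat{\mathsf D}_G$. For each action $a$ in the prefixes, $\Sigma$ also contains a *default symbol* labelled $a$.

The frame $\mathfrak T$ has states $\Sigma^*$ and root $\varepsilon$. For an action $a$ in the prefixes, $\mathsf R_a$ consists of the pairs $(s,sx)$ with $x$ labelled $a$. Other actions are interpreted by the identity. The relation $\mathsf E_A$ is the least equivalence containing the pairs $(s,sx)$ such that the label of $x$ is a group containing $A$.

A *$j$-play* starts at $\varepsilon$ and makes one move for each letter of $M_j^+$, from left to right. For a box, it moves to any successor along the relation of that box. For a diamond, it appends the private symbol. Let $L_j$ be the set of endpoints of $j$-plays.

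The frame $\mathfrak T$ is total.

**Lemma 1.**

1. In $\mathfrak T$, we have $\varepsilon\in M_jL_j$.
2. A non-deterministic finite automaton for $L_j$ is computable in polynomial time.
3. A set $I\subseteq J$ is confluent iff $\bigcap_{i\in I}L_i\neq\varnothing$.

The proof is in Appendix A. Its main step maps plays with a common endpoint into an arbitrary total frame. A witness for $\widehat{\mathsf C}_G$ may be arbitrarily far away in that frame. We show that the path replacing $\widehat{\mathsf C}_G$ always has one edge that can absorb the whole distance.

By Lemma 1 and the product construction for automata, confluence of sets of any fixed size is decidable in polynomial time.

### 4.2 The Coherence Theorem

For an agent $A$, consider the events $\alpha_j$ with $A_j=A$. Let $T_A$ be the set of their vectors of truth values at states of total event models. Put

$$P=\prod_A\operatorname{conv}T_A\subseteq[0,1]^J.$$

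At every state of a total model, the values of the atoms $\Pr_{A_j}(\alpha_j)$ form a point of $P$. Conversely, choose a pointed total event model for each vector in each $T_A$, and let $\mathfrak E$ be their disjoint union. Every point of $P$ is realised by finitely supported measures on $\mathfrak E$, one per agent.

**Definition 8.** A vector $v\in[0,1]^J$ is *feasible on* $I\subseteq J$ if some $y\in P$ satisfies $y_i\geq v_i$ for all $i\in I$.

**Theorem 1 (Coherence).** *Let $v\in[0,1]^J$. There is a state of a total model at which $\ell_j\geq v_j$ for all $j\in J$ iff $v$ is feasible on every confluent set.*

*Proof.* Suppose that $w$ is such a state and $I$ is confluent. For $\delta>0$, let $X_i$ be the set of states at which $\Pr_{A_i}(\alpha_i)>v_i-\delta$. By (2), $w\in M_iX_i$ for all $i\in I$. Confluence gives a common state of these sets, and hence a point $y\in P$ with $y_i>v_i-\delta$ on $I$. Since $P$ is compact and $\delta$ is arbitrary, $v$ is feasible on $I$.

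For the converse, put $I_s=\{j\mid s\in L_j\}$ for $s\in\Sigma^*$. Each $I_s$ is confluent by Lemma 1(3). Choose $y^s\in P$ with $y^s_j\geq v_j$ for all $j\in I_s$.

Take the disjoint union of $\mathfrak T$ and $\mathfrak E$. At $s\in\Sigma^*$, use measures supported in $\mathfrak E$ that realise $y^s$. The remaining measures and the valuation on $\mathfrak T$ are arbitrary. Disjoint union preserves the truth of events in $\mathfrak E$, so $\Pr_{A_j}(\alpha_j)\geq v_j$ throughout $L_j$. By Lemma 1(1) and (1), $\ell_j\geq v_j$ at $\varepsilon$. ∎

For the rest of this section, assume that each $j\in J$ has an index $\bar\jmath\in J$ for its complement. Let $Q\subseteq[0,1]^J$ be the set of vectors of values that the literals take at states of total models.

**Corollary 1.** *A vector $v\in[0,1]^J$ belongs to $Q$ iff $v_j+v_{\bar\jmath}=1$ for all $j$ and $v$ is feasible on every confluent set. In particular, $Q$ is a rational convex polytope.*

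*Proof.* Necessity follows from Theorem 1. For sufficiency, the theorem gives a state with $\ell_j\geq v_j$ and $1-\ell_j\geq1-v_j$ for all $j$. Finally, each of the finitely many feasibility conditions defines a projection of a rational polyhedron. ∎

### 4.3 Computing the Polytope

There may be exponentially many confluent sets. For events of bounded width, only the small ones matter. A *cell* is the set of indices having a given agent and a given block. In a modal cell, two indices *clash* if their events are $Np$ and $N'{\sim}p$, where the prefixes $N,N'$ form a confluent pair.

**Lemma 2.** *Suppose that the events have width at most $k$. A vector $v\in[0,1]^J$ is feasible on $I$ iff both of the following hold:*

1. *$v$ is feasible on every subset of $I$ that has at most $2^k$ elements and lies in one Boolean cell;*
2. *$v_i+v_j\leq1$ whenever $i,j\in I$ clash.*

*Proof.* Clashing events are disjoint in total models, so both conditions are necessary.

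For sufficiency, we first show that blocks are independent. Given one pointed total event model per block, take the product of their frames, with relations defined coordinatewise. Read the variables of each block from its own coordinate. Each projection maps successors to successors, for every box. Successors can also be lifted: for $[a]$, use totality in the other coordinates, and for $\mathsf D_G$ and $\mathsf C_G$, keep those coordinates fixed. Thus all events keep their truth values. It follows that $P$ is the product of the polytopes of the cells, and we may assume that $I$ lies in one cell.

In a Boolean cell, distributions on valuations form a simplex of dimension at most $2^k-1$. Each requirement $\Pr(\alpha_i)\geq v_i$ defines a convex subset of it. Helly's theorem and condition 1 give a common point.

In a modal cell, write $I=I^+\cup I^-$, where $\alpha_i=N_ip$ on $I^+$ and $\alpha_j=N_j{\sim}p$ on $I^-$. Build the tree frame for these inner prefixes, with endpoint sets $L_i'$. For $t\in(0,1)$, make $p$ true exactly on

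$$V_t=\bigcup\{L_i'\mid i\in I^+,\ t<v_i\}.$$

By Lemma 1(1), $\alpha_i$ holds at the root whenever $i\in I^+$ and $t<v_i$.

Now let $j\in I^-$ and $t>1-v_j$. If $L_j'$ met a set $L_i'$ in this union, then $i$ and $j$ would clash by Lemma 1(3). Also $v_i+v_j>1$, contrary to condition 2. So $p$ is false throughout $L_j'$, and $\alpha_j$ holds at the root.

The vector of truth values at the root is a step function of $t$. Its average over $(0,1)$ belongs to the polytope of the cell and is at least $v$ on $I$. ∎

**Theorem 2.** *Fix $k$. Given a $k$-bounded family of literals closed under complements, one can compute in polynomial time a system of linear inequalities whose solution set projects onto $Q$. For width $0$, no auxiliary variables are needed, and each inequality has at most two variables.*

*Proof.* We use Corollary 1, starting with $0\leq v_j\leq1$ and $v_j+v_{\bar\jmath}=1$.

Consider case (i) of Definition 5. For every confluent set $I$ of size at most $2^k$ within a Boolean cell, introduce variables for a distribution on the valuations of the block. Require it to give $\alpha_i$ probability at least $v_i$ for each $i\in I$. For every confluent pair $\{i,j\}$ that clashes, add $v_i+v_j\leq1$. There are polynomially many candidate sets, and Lemma 1 tests each in polynomial time. Lemma 2 gives correctness.

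In case (ii), we cover the confluent sets by $|J|$ confluent sets. If $M_j$ contains no box, then $L_j$ has a single element, which we call $s_j$. Otherwise, let $s_j$ list the default symbols of the actions in $M_j$, in order. Then $s_j\in L_j$, since a play may stay in place at an epistemic box.

Let $I$ be non-empty and confluent, and take $z\in\bigcap_{i\in I}L_i$. If some $M_i$ with $i\in I$ contains no box, then $z=s_i$ and $I\subseteq I_{s_i}$. Otherwise, all these prefixes list the same actions in the same order, because epistemic moves do not change the subsequence of action symbols. The words $s_i$ for $i\in I$ then coincide, and again $I\subseteq I_{s_i}$. It therefore suffices to require feasibility on the sets $I_{s_j}$, which the automata compute.

It remains to describe $P$. Compute a tree decomposition of width at most $k$ (Bodlaender 1996). The variables of each event form a clique, so they lie in one bag. For each agent, introduce a distribution on each bag, and require adjacent bags to have the same marginal on their intersection. Such distributions extend to a joint one (Vorob'ev 1962). This describes $P$ by polynomially many linear constraints. We use a separate copy for each $I_{s_j}$. ∎

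## 5 Polynomial Fragments

In this section, satisfiability and entailment refer to total models.

### 5.1 Linear Rules

**Theorem 3.** *Fix $k$. On total models, satisfiability of $k$-bounded theories of linear rules is decidable in polynomial time. So is entailment of a linear rule $\chi$ by a theory $\Theta$ of linear rules, provided that $\Theta\cup\{\chi\}$ is $k$-bounded.*

*Proof.* Close the literals under complements and compute the system of Theorem 2. Add the rules, replacing each $\ell_j$ by $v_j$. The theory is satisfiable iff the resulting system has a solution, which Fact 1 decides.

The negation of a linear rule is a conjunction of equations and one inequality, and hence a set of linear rules. So entailment reduces to unsatisfiability. ∎

**Corollary 2.** *On total models, satisfiability is polynomial for theories that combine $\mathsf{UPR}$ rules, $\mathsf{EPR}^+$ rules and comparisons of width $0$.*

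### 5.2 Two Dichotomies

**Theorem 4.** *Fix $k\geq2$ and a finite set $\Gamma$ of additive shapes containing $x\to y$. On total models, satisfiability of $\Gamma$-theories of width at most $k$ is in $\mathsf P$ if all shapes in $\Gamma$ are essentially convex. Otherwise, it is NP-complete.*

*Proof.* In the first case, Fact 2 replaces each shape by a fixed set of linear rules, and Theorem 3 applies.

For membership in $\mathsf{NP}$, write each relation as a finite union of sets defined by strict and non-strict linear inequalities. Guess one such set for each formula of the theory and apply Theorem 3.

For hardness, represent each numerical variable $x\in[0,1]$ by $\Pr(p_x)$. Two implications express an equality of literals. We express $x=1$ by $x=\Pr(p\vee{\sim}p)$, and $x+y=z$ by

$$x=\Pr(p\wedge q),\qquad y=\Pr(p\wedge{\sim}q),\qquad z=\Pr(p),$$

with fresh variables each time. The resulting theories have width at most $2$. Product measures show that the blocks impose no further restrictions.

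Every fixed rational linear constraint on $[0,1]$ is now expressible. Write it with non-negative integer coefficients on both sides, and divide by an integer $d$ at least as large as both sums of coefficients. Repeated addition defines the quotients $x/d$ and then both sides, without leaving $[0,1]$.

Let $R$ be the relation of a shape that is not essentially convex. By Fact 2, there are rational $a,b\in R$ such that

$$U=\{t\in[0,1]\mid a+t(b-a)\in R\}$$

omits an interval of positive length. The set $U$ is a finite union of intervals with rational endpoints. Take a maximal omitted interval of positive length. Move $a$ and $b$ to rational points of $R$ on the segment, on opposite sides of this gap and sufficiently close to it. We obtain

$$\{0,1\}\subseteq U\subseteq[0,\tfrac14]\cup[\tfrac34,1].$$

Given a 3-CNF, introduce a variable $t_x\in U$ for each Boolean variable $x$, and represent $\neg x$ by $1-t_x$. For each clause, require the sum of its three values to be at least $1$. A satisfying assignment gives a solution in $\{0,1\}$. Conversely, in any solution each clause has a value of at least $\tfrac34$, so rounding gives a satisfying assignment. ∎

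At width $0$, the events no longer supply addition, and a second tractable class appears.

**Theorem 5.** *Fix a finite set $\Gamma$ of $\triangle$-free additive shapes. Consider theories of width $0$ consisting of comparisons and instances of shapes in $\Gamma$. On total models, their satisfiability is in $\mathsf P$ if all relations of $\Gamma$ are convex, or if all are median-closed. Otherwise, it is NP-complete.*

*Proof.* The convex case and membership in $\mathsf{NP}$ follow as in Theorem 4. For the median-closed case, Theorem 2 describes $Q$ by two-variable inequalities, so Fact 3 applies.

Now suppose that a relation $R$ is not convex and a relation $S$ is not median-closed. We again represent numerical variables by atoms $\Pr(p_x)$.

The shapes are continuous, so $R$ is closed. There are thus rational points $a,b\in R$ whose midpoint lies outside $R$. Moving them to the ends of the gap around that midpoint, we may assume that the open segment between them misses $R$. The comparisons $z_i=a_i+t(b_i-a_i)$ and the constraint $z\in R$ then express $t\in\{0,1\}$.

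Choose rational $u^1,u^2,u^3\in S$ with median $m\notin S$. For each coordinate $i$, order the indices $1,2,3$ as $l(i),c(i),h(i)$ so that

$$u_i^{l(i)}\leq u_i^{c(i)}=m_i\leq u_i^{h(i)}.$$

For Boolean $t_1,t_2,t_3$ and fresh variables $z_i$, impose

$$z\in S,\qquad m_i-t_{l(i)}\leq z_i\leq m_i+t_{h(i)}\quad\text{for all }i.$$

If $t_1=t_2=t_3=0$, these constraints force $z=m$, which is impossible. If $t_r=1$, then $z=u^r$ is a solution. So they express $t_1\vee t_2\vee t_3$. Negation is expressed by $t+t'=1$, and 3-SAT reduces to our problem. ∎

For example, at width $0$ one may combine comparisons with disjunctions $\ell\geq\tfrac23\vee\ell'\geq\tfrac23$. By Theorem 4, the same disjunctions together with implications are NP-complete at width $2$.

## 6 Limits of Tractability

We first drop totality. If $a$ is not executable at a state, then every lower probability $[a]\Pr(\alpha)$ there is $1$ and every upper probability is $0$. This introduces a discrete choice.

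We recall the parts of $\mathsf{UPR}$ and $\mathsf{EPR}^+$ that we need. Both use only the modalities $[a]$, $\mathsf K_A$ and their duals. A *basic atom* is a formula $\Pr_A(Np)$ with $N$ uniform.

- $\mathsf{UPR}$ contains all rules $\eta_1\odot\dots\odot\eta_m\to\overline0$ in which each $\eta_i$ is a basic atom or its negation.
- $\mathsf{EPR}^+$ contains those rules too, as well as the formulas $[a]\Pr(p)$. It also contains $\zeta\to\zeta'$ and $\zeta_1\odot\dots\odot\zeta_m\to\overline0$, where each $\zeta$-formula is a basic atom preceded by a non-empty word of diamonds.

**Theorem 6.** *Over arbitrary frames, satisfiability is NP-hard for each of the following:*

1. *$\{x\to y\}$-theories of width at most $1$;*
2. *$\mathsf{UPR}$ theories;*
3. *$\mathsf{EPR}^+$ theories.*

The reductions are in Appendix B. By item 1, no rule language in Theorem 4 remains tractable over arbitrary frames unless $\mathsf P=\mathsf{NP}$.

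Items 2 and 3 conflict with Theorems 4 and 5 of Kozhemiachenko and Sedlár (2026). The proofs given there assign the value $\tfrac12$ to the atoms of the remaining propositional clauses. These values need not come from a probability measure. They can also change epistemic literals at the same state, by reflexivity. Corollary 2 recovers both statements for total models.

Common and distributed knowledge are covered by Theorem 3, but several other natural modalities cannot be added.

**Proposition 1.** *On total models, satisfiability of linear rules of width $0$ becomes NP-hard if prefixes may contain any one of the following: choice $[a\cup b]$, iteration $[a^*]$, or the box for $\mathsf E_A\cup\mathsf E_B$ ('everybody knows').*

Finally, the two cases of Definition 5 cannot be merged by allowing alternating prefixes with bounded treewidth.

**Proposition 2.** *On total models, satisfiability of sets of literals with arbitrary prefixes and modality-free events of treewidth $1$ is coNP-hard.*

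Both propositions are proved in Appendix B.

## 7 Related Work

The closest work is Kozhemiachenko and Sedlár (2026), whose rule languages extend the simple Łukasiewicz clauses of Bofill et al. (2019). We keep their semantics, add group modalities, and identify totality as a condition under which a much larger rule language is tractable.

The importance of totality has a classical precedent. Hemaspaandra (2001, Theorem 4.1) proves that disjunction-free modal satisfiability is polynomial on serial frames, by reducing it to pairwise satisfiability. Over all frames it is coNP-complete. Sets of classical modal literals are also used for efficient epistemic reasoning (Lakemeyer and Lespérance 2012; Muise et al. 2015). The modal case of Lemma 2 is a probabilistic counterpart of such pairwise tests. It uses the familiar decomposition of a point of an order polytope into threshold sets (Stanley 1986).

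Our private symbols act as Skolem functions, as in the functional translation of modal logic (Ohlbach 1988). Their representation by automata follows pushdown reachability (Bouajjani, Esparza and Maler 1997). Lemma 1 combines these ideas to treat several prefixes at once, with both kinds of group knowledge.

For the two prefixes $\mathsf K_A$ and $\widehat{\mathsf K}_A$, the confluent sets are those with at most one diamond. Corollary 1 then gives the lower-envelope characterisation of coherent lower probabilities (Walley 1991). Halpern and Pucella (2002) study an NP-complete logic of such quantities without nested modalities. Diaconescu, Metcalfe and Schnüriger (2018) study real-valued modal logic on serial frames, where the decision procedure uses linear programs of exponential size.

The numerical criteria in our dichotomies are not new. Essential convexity is the boundary for semilinear extensions of linear programming (Bodirsky, Jonsson and von Oertzen 2012), and the hardness argument in Theorem 4 adapts theirs. Bodirsky and Mamino (2018) prove that median-closed constraints form a maximal tractable class. Our contribution is to show that these boundaries survive modal prefixes of unbounded length and alternation.

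## 8 Conclusion and Future Work

On total models, the joint values of modal probabilistic literals are determined by which prefixes must meet and which probabilities can coexist at one state. For events of bounded width, this gives a linear system of polynomial size. It yields a tractable language with thresholds, weights, alternating modalities and group knowledge, together with two complete classifications.

We have not classified shapes containing product connectives, shapes with $\triangle$ at width $0$, or rules placed under modalities. Our models also follow $\mathsf{EA^{Pr}}$ in leaving an agent's probabilities independent of its knowledge. It would be useful to know which tractable classes survive the consistency conditions of Fagin and Halpern (1994).

## A Proofs of Section 4

*Proof of Lemma 1.* We first describe the epistemic relations of $\mathfrak T$. For $\Box=\mathsf D_G$, let $\Sigma_\Box$ consist of the symbols labelled by groups containing $G$. For $\Box=\mathsf C_G$, let it consist of the symbols labelled by groups meeting $G$.

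Paths in a tree are unique. Hence two states are $\Box$-related iff every edge on the path between them has its symbol in $\Sigma_\Box$. Equivalently, the states have the forms $uy$ and $uz$ with $y,z\in\Sigma_\Box^*$.

**Item 1.** Appending the private symbol of a diamond is a move along its relation. Backward induction along $M_j^+$ therefore gives $\varepsilon\in M_j^+L_j$. Moreover,

$$(\widehat{\mathsf K}_{B_1}\cdots\widehat{\mathsf K}_{B_g})^nX\subseteq\widehat{\mathsf C}_GX$$

for every $X$. Since all modalities are monotone, $\varepsilon\in M_jL_j$.

**Item 2.** Start with $L=\{\varepsilon\}$ and process the letters of $M_j^+$.

- A diamond with private symbol $x$ replaces $L$ by $Lx$.
- A box $[a]$ appends any symbol labelled $a$.
- An epistemic box replaces $L$ by $L'\Sigma_\Box^*$, where $L'=\{u\mid uy\in L\text{ for some }y\in\Sigma_\Box^*\}$.

Passing from $L$ to $L'$ only changes the accepting states, which are found by graph reachability. Each concatenation adds one state. The final automaton has $|M_j^+|+1$ states and is computed in polynomial time.

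**Item 3.** If $I$ is confluent, apply the definition to $\mathfrak T$ and the sets $L_i$, using Item 1.

Conversely, let $z\in\bigcap_{i\in I}L_i$, and fix an $i$-play ending in $z$ for each $i\in I$. Consider any total frame, with a state $w$ and sets $X_i$ such that $w\in M_iX_i$. Let $Y_{i,r}$ be the result of applying to $X_i$ the suffix of $M_i$ that follows its first $r$ letters. Thus $w\in Y_{i,0}$ and $Y_{i,|M_i|}=X_i$. We construct a map $h$ from $\Sigma^*$ to this frame with $h(z)\in\bigcap_iX_i$.

*Marking edges.* We mark one edge for each occurrence of a diamond in the prefixes $M_i$, for $i\in I$. For $\langle a\rangle$ and $\widehat{\mathsf D}_G$, mark the edge used by the fixed play.

For $\widehat{\mathsf C}_G$ with $|G|=g\geq2$, the play follows a downward path $\pi$ of $ng$ edges. Their labels cycle through the singletons of $G$. Call a box move of any fixed play *unsafe for $\pi$* unless its box is $\mathsf C_H$ with $H\supseteq G$.

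The tree path of a move meets $\pi$ in a set of consecutive edges. Any $g$ consecutive edges of $\pi$ carry all the singletons of $G$. Only a box $\mathsf C_H$ with $H\supseteq G$ permits all these labels. So an unsafe move crosses at most $g-1$ edges of $\pi$. The fixed plays have at most $n$ box moves in total, and $n(g-1)<ng$. Hence some edge of $\pi$ is crossed by no unsafe move. Mark one such edge.

Since symbols are private, different occurrences of diamonds receive different edges. Each path $\pi$ contains exactly one marked edge.

*Defining $h$.* Put $h(\varepsilon)=w$, and suppose that $h(s)$ is defined.

- Suppose that $(s,sx)$ is marked for the $r$-th letter of $M_i$ and that $h(s)\in Y_{i,r-1}$. Choose $h(sx)\in Y_{i,r}$ to be a successor of $h(s)$ along the relation of that diamond.
- In all other cases, put $h(sx)=h(s)$ if the label of $x$ is a group. If the label is $a$, choose any $\mathsf R_a$-successor of $h(s)$, using totality.

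An edge labelled $a$ is mapped to an $\mathsf R_a$-related pair. An edge marked for $\widehat{\mathsf C}_G$ is mapped to a $\mathsf C_G$-related pair. Any other edge with a group label $H$ is mapped to a $\mathsf D_H$-related pair.

*Box moves are preserved.* We claim that $h$ maps each box move of a fixed play to a move along the same box. This is immediate for $[a]$.

A $\mathsf D_H$-move crosses no edge marked for a common-knowledge diamond, and all labels on its path contain $H$. Each of its edges is therefore mapped to a $\mathsf D_H$-related pair.

On the path of a $\mathsf C_H$-move, every label meets $H$. An edge marked for $\widehat{\mathsf C}_G$ can occur on it only if $G\subseteq H$. So each of its edges is mapped to a $\mathsf C_H$-related pair. Both relations are equivalences, which proves the claim.

*Conclusion.* We show by induction on $r$ that $h$ maps the position of the $i$-play after the first $r$ letters of $M_i$ into $Y_{i,r}$. Here the whole expansion of a letter $\widehat{\mathsf C}_G$ counts as that one letter.

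For a box, use the claim. For $\langle a\rangle$ and $\widehat{\mathsf D}_G$, use the first clause in the definition of $h$. For $\widehat{\mathsf C}_G$, the map is constant on $\pi$ before the marked edge and after it, so the same clause applies. At the end of the play we obtain $h(z)\in X_i$. This holds for every $i\in I$, so $I$ is confluent. ∎

## B Proofs of Section 6

*Proof of Theorem 6.* For a propositional literal $l$, we write $\bar l$ for its opposite.

**Item 1.** Take a 3-CNF and put $\top=q\vee{\sim}q$. For each Boolean variable $x$, choose an action $a_x$. Let $\beta_x=\langle a_x\rangle\Pr(\top)$, and let $\beta_{\bar x}$ be its complement. These literals take only the values $0$ and $1$, according to whether $a_x$ is executable.

For each clause $l_1\vee l_2\vee l_3$, choose a fresh action $c$ and a fresh variable $p$, and add

$$\beta_{\bar l_1}\to\langle c\rangle\Pr(\top),\qquad\beta_{\bar l_2}\to[c]\Pr(p),\qquad\beta_{\bar l_3}\to[c]\Pr({\sim}p).$$

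The three right-hand sides cannot all have value $1$. So any model of the theory gives a satisfying assignment.

Conversely, any two of the right-hand sides can be given value $1$ in a one-state model. Either leave $\mathsf R_c$ empty, or make it a loop and choose the truth value of $p$. These choices are independent for different clauses. Thus a satisfying assignment gives a model, in which $a_x$ is a loop if $x$ is true and is empty otherwise.

**Item 2.** Let $\lambda_1,\dots,\lambda_m$ be modal literals with uniform prefixes and no group modalities. Each $1-\Pr(\lambda_i)$ equals a basic atom or its negation. Hence $\sum_i\Pr(\lambda_i)\geq1$ is expressible by a $\mathsf{UPR}$ rule. In particular, so are $\Pr(\lambda)=1$ and $\Pr(\lambda)\leq\Pr(\lambda')$.

We reduce from positive one-in-three satisfiability (Schaefer 1978). The input is a family of three-element subsets of $\{1,\dots,m\}$, called triples. The question is whether some set $T$ meets every triple exactly once.

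Use agents $0,\dots,m$, one action $a$, a variable $r$, and variables $p_{ij}$ for $i<j$. For $i<j$, put $l_{ij}=p_{ij}$ and $l_{ji}={\sim}p_{ij}$. Let $\gamma_i=\mathsf K_i[a]r$. The theory consists of:

- **(a)** $\Pr(\widehat{\mathsf K}_0\langle a\rangle r)=1$;
- **(b)** $\Pr(\mathsf K_i[a]{\sim}r)=1$, for $1\leq i\leq m$;
- **(c)** $\Pr(\mathsf K_i[a]l_{ij})\leq\Pr(\mathsf K_i\mathsf K_0[a]l_{ij})$, for distinct $i,j$ in a common triple;
- **(d)** $\sum_{i\in\tau}\Pr(\gamma_i)\geq1$, for each triple $\tau$.

Suppose that the theory is satisfied. By reflexivity, the event on the right of (c) implies the event on the left. So the two differ on a null set. Let $Z$ be the set of states where the events in (a) and (b) hold and all these pairs of events agree. It has measure $1$.

Let $\gamma_i$ hold at $u\in Z$, and let $j\neq i$ share a triple with $i$. By (b), no state in $\mathsf E_i(u)$ has an $a$-successor. Thus $\mathsf K_i[a]l_{ij}$ holds vacuously at $u$. The definition of $Z$ and reflexivity give $\mathsf K_0[a]l_{ij}$ at $u$. If $\gamma_j$ also held there, we would have $\mathsf K_0[a]l_{ji}$, contradicting (a).

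The three events in (d) are therefore disjoint on $Z$, and their union has measure $1$. Finitely many sets of measure $1$ have a common state. At a state of $Z$ lying in all these unions, the indices of the true events $\gamma_i$ form a solution $T$.

Conversely, let $T$ be a solution, and put $F=\{0,\dots,m\}\setminus T$. Take a state $w$, and states $w_i,u_i$ for each $i\in F$. For $i\in F$, the only non-singleton class of $\mathsf E_i$ is $\{w,w_i\}$. The other epistemic relations are identities. Let $\mathsf R_a=\{(w_i,u_i)\mid i\in F\}$, and concentrate all measures on $w$.

Make $r$ true only at $u_0$. At $u_0$, make $l_{ij}$ true whenever $i\in T$ and $j$ shares a triple with $i$. This is consistent, since such a $j$ is not in $T$. At $u_i$ with $i\geq1$, make every $l_{ij}$ false.

Conditions (a) and (b) hold at $w$. The event $\gamma_i$ holds there iff $i\in T$, which gives (d). In (c), the right-hand side is $1$ if $i\in T$, and the left-hand side is $0$ otherwise.

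**Item 3.** Take a 3-CNF. For each propositional literal $l$, choose an action $a_l$ and a variable $p_l$. With one further variable $q$, put $\zeta_l=\langle a_l\rangle\Pr(q)$. The theory contains

$$[a_l]\Pr(q),\qquad\widehat{\mathsf K}_A\Pr(p_l)\to\zeta_l,\qquad\neg\Pr(p_l)\odot\neg\Pr(p_{\bar l})\to\overline0$$

for every $l$. For each clause $l_1\vee l_2\vee l_3$, it also contains

$$\zeta_{\bar l_1}\odot\zeta_{\bar l_2}\odot\zeta_{\bar l_3}\to\overline0.$$

This is an $\mathsf{EPR}^+$ theory.

At a state satisfying it, the first formula makes $\zeta_l$ equal to $1$ if $a_l$ is executable and $0$ otherwise. The third gives $\Pr(p_l)+\Pr(p_{\bar l})\geq1$. By reflexivity and the second formula, at least one of $a_l,a_{\bar l}$ is executable.

Declare $x$ true iff $a_x$ is executable. Then $\zeta_l=1$ for every true literal $l$. A false clause would violate its rule, so the assignment satisfies the CNF.

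Conversely, given a satisfying assignment, take a one-state model in which $q$ is true. If $l$ is true, make $p_l$ true and $a_l$ a loop. Otherwise, make $p_l$ false and $a_l$ empty. All formulas of the theory have value $1$. ∎

*Proof of Proposition 1.* Let $\Box$ be the added modality. For each variable $p$, we have $\Box\Pr(p)=\min(x_p,y_p)$, with the following literals.

| Modality | $x_p$ | $y_p$ |
|---|---|---|
| Choice | $[a]\Pr(p)$ | $[b]\Pr(p)$ |
| Iteration | $\Pr(p)$ | $[a][a^*]\Pr(p)$ |
| Everybody knows | $\mathsf K_A\Pr(p)$ | $\mathsf K_B\Pr(p)$ |

The rules $x_p+y_p=1$ and $\Box\Pr(p)=0$ force $x_p\in\{0,1\}$.

Every Boolean choice of the values $x_p$ can be realised at a state $w$ of a fixed total frame, with each measure concentrated on its own state. For choice, give $w$ one $a$-successor and a different $b$-successor. For iteration, give $w$ a single $a$-successor $u\neq w$, with a loop at $u$. For 'everybody knows', use an $A$-class $\{w,u\}$ and a $B$-class $\{w,u'\}$, and make all variables true at $w$. All unspecified relations are loops.

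Represent $p$ by $x_p$ and its negation by $y_p$. Requiring the three values of each clause to sum to at least $1$ gives a reduction from 3-SAT. ∎

*Proof of Proposition 2.* Take a 3-CNF with clauses $1,\dots,m$. List the pairs of opposite literal occurrences as $e_1,\dots,e_d$. For each occurrence $o$, let $M_o$ be the prefix of length $d$ whose $r$-th letter is $\langle a\rangle$ if $o\in e_r$ and $[a]$ otherwise.

The theory contains $[a]^d\Pr(p_0)$ and $[a]^d\Pr({\sim}p_m)$. For every occurrence $o$ in clause $i$, it also contains $M_o\Pr({\sim}p_{i-1}\vee p_i)$. The graph of its events is a path.

By Lemma 1(3), a set of these literals is confluent iff no position carries two diamonds. This means that it includes no two opposite occurrences. The all-ones vector is infeasible on a set iff the set contains the first two literals and an occurrence from every clause. By Theorem 1, the theory is unsatisfiable iff one can select an occurrence from each clause with no two opposite. This holds iff the CNF is satisfiable. ∎
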